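# Optimal matchability of heterogeneous network pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alignment of two edge-correlated random graphs whose edge probability matrices are unknown and unrelated. Lyzinski and Sussman proposed centering each graph by Universal Singular Value Thresholding (USVT) before matching. At approximate rank $d$ and correlation $\varrho$, their guarantee allows about $\sqrt{nd}/\varrho$ mismatched vertices. We show that the same procedure mismatches $O(d/\varrho)$ vertices, under a weaker signal condition that allows logarithmic degrees. We then determine the minimax number of mismatches, up to constants, for arbitrary pairs of ranks and densities. When no vertex has large leverage, USVT centering recovers every label. For dense graphs, a standardized version does so at the sharp threshold $n\varrho^2=4\log n$ of the homogeneous model.

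## 1 Introduction and Background

Two networks observed on the same entities often come without the correspondence between their vertices. Graph matching estimates it by minimizing $\|A-PBP^T\|_F$ over permutation matrices $P$, where $A$ and $B$ are the adjacency matrices. The pair is matchable when the minimizer is the true correspondence.

For homogeneous Erdős–Rényi pairs, the work of [14, 8] led to the sharp exact recovery threshold of Wu, Xu and Yu [21]; see [11] for Gaussian weights. Results for inhomogeneous graphs mostly concern pairs with a shared structure. The recovery conditions of [15, 3] and the sharp thresholds of [20] are for sparse graphs subsampled from one parent. The algorithm of [10] assumes a common edge probability matrix.

If the two probability matrices differ, they can pull the minimizer toward a wrong permutation. Lyzinski and Sussman [13] addressed this by subtracting a USVT estimate [6] from each graph, and their main theorem bounds the number of vertices that remain mismatched. Even at bounded rank and constant correlation, the bound is of order $\sqrt n$. They suspected that it is not sharp, and that low rank should give perfect matchability. We know of no later improvement for unknown, unrelated probability matrices.

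We settle both questions. For this summary, let both graphs have edge probabilities of order $r$, approximate rank $d$, and edge correlation of order $\varrho$.

- USVT centering mismatches $O(d/\varrho)$ vertices (Theorem 6). A vanishing fraction of errors therefore needs only $d=o(n\varrho)$, where [13] needs $d=o(n\varrho^2)$. The requirement $\varrho r=\omega(\sqrt{\log n/n})$ of [13] is relaxed to $n\min\{\varrho^2,\varrho r\}\ge C\log n$.
- When $\varrho\le cr$, no procedure improves on the order $\min\{n,d/\varrho\}$. When $\varrho\ge Cr$, all labels can be recovered. Corollary 9 gives the minimax rate for unequal ranks and densities.
- Low rank alone does not give perfect matchability: there are counterexamples of rank at most five. Perfect matchability does hold once $\varrho$ exceeds a constant times the largest leverage of a vertex. For dense graphs we also attain the sharp constant in the correlation threshold (Theorem 10).

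Several ideas come from other problems. In semiparametric statistics, the covariance of two residuals is biased only by the product of the two regression errors [17], and sample splitting is used to exploit this [7]. Matching lower bounds perturb both regressions by shared random signs [16, 4]. We adapt both arguments to matching. Song, Priebe and Tang [18] use USVT to test the independence of already aligned graphs, and they note that correlations of random sign are undetectable. Our row-wise bound for USVT uses the leave-one-out method [1, 19], here without any eigengap assumption.

### 1.1 Notation

Throughout, $n\ge6$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_u$ for the $u$-th basis vector, and $\mathbf 1$ for the all-ones vector. For a symmetric matrix $M$ and a pair $e=\{u,v\}$, put $M_e=M(u,v)$. The positive constants $c,C$ may change between occurrences.

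Let $\Pi(n,k)$ be the set of permutation matrices that move exactly $k$ vertices, so that $|\Pi(n,k)|\le n^k$. We associate to $P$ the permutation $\tau$ with $(PMP^T)_e=M_{\tau e}$. Let $S_P$ be the set of moved vertices, and let $\mathcal E_P=\{e:\tau e\ne e\}$. The set $\mathcal E_P$ consists of the pairs meeting $S_P$, less at most $k/2$ transposed pairs. Hence
$$
kn/3\le k(n-1-k/2)\le|\mathcal E_P|\le kn. \tag{1}
$$
We also use the restricted norm
$$
\|M\|_P^2:=\sum_{e\in\mathcal E_P}M_e^2\le\sum_{u\in S_P}\|M\mathbf 1_u\|^2. \tag{2}
$$

### 1.2 Correlated heterogeneous Erdős–Rényi graphs

**Definition 1** ([13])**.** Let $Q_1,Q_2,R\in[0,1]^{n\times n}$ be symmetric. Two loopless undirected graphs satisfy $(A,B)\sim\mathrm{CorrER}(Q_1,Q_2,R)$ if the vectors $(A_e,B_e)$ are independent over pairs $e$, with Bernoulli marginals of means $(Q_1)_e$ and $(Q_2)_e$, and with correlation $R_e$.

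Write $\tilde A=A-\mathbb EA$, $\tilde B=B-\mathbb EB$ and $c_e=\operatorname{Cov}(A_e,B_e)\ge0$. The covariance lost by applying $P$ is
$$
\mathcal X_P=\sum_{e\in\mathcal E_P}c_e .
$$
As in [13], we are given numbers $r_i\in(0,1]$ that bound the entries of $Q_i$. We measure the complexity of $Q_i$ by its ridge leverage scores [2] at the noise level $nr_i$:
$$
H_i=Q_i^2(Q_i^2+nr_iI)^{-1},\qquad \ell_i(u)=H_i(u,u),\qquad \lambda_i=\max_u\ell_i(u).
$$
These satisfy
$$
nr_i\,\ell_i(u)=\min_{x\in\mathbb R^n}\big\{\|Q_i(\mathbf 1_u-x)\|^2+nr_i\|x\|^2\big\}, \tag{3}
$$
with the minimum attained at $x=H_i\mathbf 1_u$.

**Definition 2.** For $\gamma>0$, the class $\mathcal M=\mathcal M(r_1,r_2,d_1,d_2,\gamma)$ consists of the CorrER models such that

1. $Q_i\le r_i$ entry-wise for $i=1,2$;
2. $\operatorname{tr}H_i\le d_i$ for $i=1,2$;
3. $\mathcal X_P\ge\gamma nk$ for all $k$ and all $P\in\Pi(n,k)$.

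We call $\gamma/\sqrt{r_1r_2}$ the effective correlation. By (1), condition 3 holds whenever all $c_e\ge3\gamma$.

Condition 2 is the approximate rank assumption of [13], up to constants. That assumption reads $\sum_{j>d}s_j^2=O(nrd)$ for the singular values $s_j$ of $Q$, and it gives $\operatorname{tr}H=\sum_j s_j^2/(s_j^2+nr)=O(d)$. Conversely, if $\operatorname{tr}H\le d$, then at most $2d$ of the $s_j^2$ exceed $nr$, and the others sum to at most $2nrd$.

**Example 3.** Taking $x$ uniform on a set $N$ in (3) gives
$$
\ell(u)\le\frac1{|N|}+\max_{v\in N}\frac{\|Q(\mathbf 1_u-\mathbf 1_v)\|^2}{nr}.
$$
A stochastic blockmodel whose blocks have size at least $m$ thus has $\lambda\le1/m$, whatever its block probabilities. If $Q(u,v)=rW(u/n,v/n)$ for a fixed Lipschitz $W$, an interval $N$ of length $\lceil n^{2/3}\rceil$ gives $\lambda=O(n^{-2/3})$. Finally, $H$ is dominated by the projection onto the range of $Q$, so an incoherent matrix of rank $d$ has $\lambda=O(d/n)$.

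## 2 Graph matchability

We label the vertices so that the true correspondence is the identity.

**Definition 4.** For symmetric matrices $M,N$ with zero diagonal, let
$$
\operatorname{err}(M,N)=\max\big\{|S_P|: P\text{ minimizes }\|M-PNP^T\|_F\big\}.
$$
The pair is *matchable* if $\operatorname{err}(M,N)=0$.

Our signal condition is
$$
n\gamma\ge C_0\big(\log n+\sqrt{r_1r_2\,n\log n}\big), \tag{S}
$$
where $C_0$ is a sufficiently large constant. Since $c_e\le\min_i r_i$, (1) gives $\gamma\le\min_i r_i$. Thus (S) implies $nr_i\ge C_0\log n$, and no separate degree assumption is needed.

### 2.1 Centering by the true means

We begin with the benchmark in which the means are known.

**Theorem 5.** *For every model in $\mathcal M$ satisfying (S), $\operatorname{err}(\tilde A,\tilde B)=0$ with probability at least $1-16n^{-4}$.*

The proof is in Appendix A.1. The corresponding result of [13] assumes $\gamma=\omega(\sqrt{\log n/n})$, which forces $nr_i=\omega(\sqrt{n\log n})$.

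Condition (S) has the right order already for homogeneous pairs with equal marginals. Let $p_{ab}=\mathbb P(A_e=a,B_e=b)$. Theorem 4 of [21] states that every procedure recovers a uniformly random correspondence with probability $o(1)$ if
$$
n\big(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\big)^2\le(1-\varepsilon)\log n. \tag{4}
$$
For edge probability $r\le1/2$ and covariance $3\gamma$, the left side is at most $36n\gamma^2/(r^2+3\gamma)$. So (4) holds if (S) is reversed with a small enough constant.

### 2.2 Approximate centering to recover matching

Fix $a\ge4(K+1)$, where $K$ is the absolute constant in (F3) of the Appendix. All constants may depend on $a$. The USVT estimate $\hat Q_1$ is formed in three steps: keep the singular values of $A$ that exceed $a\sqrt{nr_1}$, clip the entries of the resulting matrix to $[0,1]$, and set its diagonal to zero. Define $\hat Q_2$ from $B$ in the same way, and put $\hat A=A-\hat Q_1$ and $\hat B=B-\hat Q_2$. This is the procedure of [13].

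**Theorem 6.** *For every model in $\mathcal M$ satisfying (S), the following hold with probability at least $1-Cn^{-3}$.*

1. *We have*
$$
\operatorname{err}(\hat A,\hat B)\le C\,\frac{r_1d_1+r_2d_2}{\gamma}.
$$
2. *If $\gamma\ge C(r_1\lambda_1+r_2\lambda_2)$, then $\operatorname{err}(\hat A,\hat B)=0$.*

The proof is in Appendix A.2. The hypotheses of the main theorem of [13, Section 2.2] imply those of part 1, and the bound obtained there is at best of order
$$
\frac{\sqrt n\,(\sqrt{r_1}+\sqrt{r_2})(\sqrt{r_1d_1}+\sqrt{r_2d_2})}{\gamma}.
$$
Part 1 is smaller by a factor of order at least $\sqrt{n/\max_i d_i}$.

To illustrate part 2, take two blockmodels with $r_1=r_2$, unrelated partitions and unrelated block probabilities. Under (S), they are matchable after centering as soon as every block has size at least $Cr_1/\gamma$. At constant effective correlation, the number of blocks may be linear in $n$.

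### 2.3 When to center, and how?

Theorem 6 adds the complexities of the two graphs, which is wasteful when one graph is much simpler than the other. The sum can be replaced by a product if the estimates use only a small share of the edges.

Let $A'$ keep each edge of $A$ independently with probability $1/100$. Apply USVT to $A'$ with $r_1/100$ in place of $r_1$, multiply by $100$, and clip to $[0,r_1]$. Call the result $Q_1^\circ$. Construct $Q_2^\circ$ from $B$ in the same way. With $\varrho=\gamma/\sqrt{r_1r_2}$, set
$$
k_*=\min\Big\{n,\ \frac{\sqrt{d_1d_2}}{\varrho},\ \frac{r_2d_1}{\varrho^2},\ \frac{r_1d_2}{\varrho^2}\Big\}.
$$

**Theorem 7.** *For every model in $\mathcal M$ satisfying (S), with probability at least $1-Cn^{-3}$,*
$$
\operatorname{err}(A-Q_1^\circ,B-Q_2^\circ)\le Ck_* .
$$
*If $\gamma>4r_1r_2$, then with the same probability this error and $\operatorname{err}(A,B)$ are both zero.*

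The procedure does not use $d_1$, $d_2$ or $\gamma$. Its proof, in Appendix A.3, also shows which graphs need centering. The second term of $k_*$ comes from centering both. The third is attained by centering $A$ alone, and it places no rank assumption on $Q_2$. The fourth is attained by centering $B$ alone. When $\gamma>4r_1r_2$, neither graph needs centering.

### 2.4 Limits of matchability

A procedure $\hat\sigma$, possibly randomized, observes $A$ and the relabeled graph $B^\sigma$, where $B^\sigma_{\sigma e}=B_e$, and estimates the permutation $\sigma$. The minimax number of mismatches is
$$
\mathfrak R(\mathcal M)=\inf_{\hat\sigma}\ \sup_{\mathcal M,\,\sigma}\ \mathbb E\,\#\{u:\hat\sigma(u)\ne\sigma(u)\}.
$$
Our centering rules commute with relabeling (in distribution, for the thinned rule). Theorems 6 and 7 therefore bound the errors of the corresponding procedures for every $\sigma$.

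**Theorem 8.** *Let $d_1,d_2\ge2$, let $2\le k\le n$ be an integer, and put $h_i=\min\{r_i,\sqrt{r_id_i/k}\}$. Suppose that $48\gamma\le h_1h_2$. For every procedure, there are a model in $\mathcal M$ and a permutation $\sigma$ such that*
$$
\mathbb E\,\#\{u\le k:\hat\sigma(u)=\sigma(u)\}\le1 .
$$
*The model can be chosen with all $c_e=3\gamma$, all entries of $Q_i$ in $[r_i/4,3r_i/4]$, $\operatorname{rank}Q_i\le2k+1$, and $\lambda_i\le d_i/k$.*

**Corollary 9.** *Assume (S) and $d_1,d_2\ge2$. If $\gamma\le r_1r_2/48$, then*
$$
ck_*\le\mathfrak R(\mathcal M)\le Ck_* .
$$
*If $\gamma>4r_1r_2$, then $\mathfrak R(\mathcal M)\le Cn^{-2}$.*

Both results are proved in Appendix A.4. We note three consequences for $r_1=r_2=r$.

First, let $d_1=d_2=d$ and $\varrho\le r/48$. Then $k_*=\min\{n,d/\varrho\}$, so the unmodified procedure of [13] is minimax optimal.

Second, take $k=2$, $r=1$ and $\gamma=1/48$. The matrices $Q_i$ then have rank at most five, and every edge correlation is at least $1/4$. Yet every procedure fails with probability at least $1/2$ on some such model. The expectation in [13, Section 3.1] that low rank gives perfect matchability is therefore false in general. By Theorem 6 and Example 3, it is true under (S) for incoherent matrices of bounded rank.

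Third, let $2/n\le\lambda\le r$, and consider the models with $\lambda_1,\lambda_2\le\lambda$ that satisfy (S). If $\varrho\ge C\lambda$, USVT centering recovers all $n$ labels with high probability. If $\varrho\le\lambda/48$, Theorem 8 with $k=n$ and $d_i=n\lambda$ shows that no procedure can guarantee more than one correct label in expectation. So the leverage condition of Theorem 6 is sharp up to a constant in this range.

### 2.5 Standardizing to reach the sharp threshold

For dense graphs we can also match the constant of the homogeneous model. Fix $\kappa\in(0,1/2)$ and take $r_1=r_2=1$. Let $q_e$ be $(\hat Q_1)_e$ clipped to $[\kappa,1-\kappa]$, and define a matrix with zero diagonal by
$$
\check A_e=\frac{A_e-q_e}{\sqrt{q_e(1-q_e)}} .
$$
Define $\check B$ in the same way. In the next theorem, $\varrho$ is a lower bound on the actual edge correlations.

**Theorem 10.** *For each $\varepsilon>0$ there is $c=c(\varepsilon,\kappa)>0$ with the following property. Suppose that the entries of $Q_1$ and $Q_2$ lie in $[\kappa,1-\kappa]$, that $R_e\ge\varrho$ for all $e$, and that*
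$$
n\varrho^2\ge(4+\varepsilon)\log n,\qquad \max\{\lambda_1,\lambda_2\}\le c\varrho .
$$
*Then $\operatorname{err}(\check A,\check B)=0$ with probability $1-o(1)$.*

The proof is in Appendix A.5. The constant $4$ cannot be lowered, since for $Q_1=Q_2\equiv1/2$ and $R\equiv\varrho$ the left side of (4) equals $n\varrho^2/4$. By Example 3, the theorem covers two unrelated Lipschitz kernels. It also covers two unrelated balanced blockmodels with up to a small constant times $\sqrt{n\log n}$ blocks.

## 3 Discussion

The loss in [13] comes from charging the whole estimation error against each permutation through the triangle inequality. The estimation error in one graph is nearly orthogonal to the noise in the other. What remains is the product of the two estimation errors on the rows that the permutation moves, and Theorem 8 shows that this product is a real obstruction.

Several questions remain open. Corollary 9 locates the transition at $\gamma\asymp r_1r_2$ only within a constant factor, and Theorem 10 treats only dense graphs. For matrices of rank exactly $d$, rather than approximately $d$, our construction forces only order $d$ errors. A better rate than $d/\varrho$ may be possible in that smaller class when $\varrho\to0$. Finally, as in [13], our results concern the global minimizer of the matching objective and do not provide an efficient way to find it.

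## Appendix A Proofs

Besides Hoeffding's inequality, we use three known facts.

**(F1)** (Bernstein's inequality; see [5, Section 2.8].) Let $Y_j$ be independent and centered, with $|Y_j|\le b$ and total variance at most $V$. Then $\mathbb P(|\sum_jY_j|>\sqrt{2Vx}+bx)\le2\exp(-x)$.

**(F2)** ([5, Theorem 6.10].) Let $f$ be a convex $1$-Lipschitz function of independent $[0,1]$-valued variables. Then $\mathbb P(f>\mathbb Ef+s)\le\exp(-s^2/2)$.

**(F3)** ([12, Theorem 5.2].) There is an absolute constant $K$ with the following property. If $A$ has independent edges with probabilities at most $r$, and $nr\ge\log n$, then $\|A-\mathbb EA\|\le K\sqrt{nr}$ with probability at least $1-n^{-3}$.

For symmetric matrices with zero diagonal, define the bilinear form
$$
\Phi_P(M,N)=\sum_{e\in\mathcal E_P}M_e(N_e-N_{\tau e})=\sum_{e\in\mathcal E_P}(M_e-M_{\tau^{-1}e})N_e .
$$
Expanding squares gives $\|M-PNP^T\|_F^2-\|M-N\|_F^2=4\Phi_P(M,N)$. Every minimizer therefore has $\Phi_P(M,N)\le0$. By bilinearity and Cauchy–Schwarz,
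$$
\Phi_P(M-\Delta_1,N-\Delta_2)\ge\Phi_P(M,N)-|\Phi_P(\Delta_1,N)|-|\Phi_P(M,\Delta_2)|-2\|\Delta_1\|_P\|\Delta_2\|_P. \tag{5}
$$

For $P\in\Pi(n,k)$, put $x_k=3k\log n$. Our union bounds use
$$
\sum_{k\ge2}|\Pi(n,k)|\exp(-x_k)\le2n^{-4}. \tag{6}
$$
For a model in $\mathcal M$, condition (S) gives
$$
x_k\le3\mathcal X_P/C_0,\qquad \sqrt{r_1r_2\,nk\,x_k}\le\sqrt3\,\mathcal X_P/C_0. \tag{7}
$$

### A.1 Proof of Theorem 5

We show that, with probability at least $1-16n^{-4}$,
$$
\Phi_P(\tilde A,\tilde B)\ge\tfrac34\mathcal X_P\quad\text{for all }P. \tag{8}
$$

Fix $P\in\Pi(n,k)$. The variables $\tilde A_e\tilde B_e$ are independent with means $c_e$. Let $p,q$ be the means of $A_e,B_e$. The identity $\tilde A_e^2=p(1-p)+(1-2p)\tilde A_e$ and its analogue for $B$ give
$$
\mathbb E\tilde A_e^2\tilde B_e^2=p(1-p)q(1-q)+(1-2p)(1-2q)c_e\le r_1r_2+c_e .
$$

For $e\in\mathcal E_P$, the variable $\tilde A_e\tilde B_{\tau e}$ has mean zero and variance at most $r_1r_2$. The map $\tau$ permutes $\mathcal E_P$ without fixed points, so we can color $\mathcal E_P$ with three colors such that $e$ and $\tau e$ always differ. Within a color class the sets $\{e,\tau e\}$ are disjoint, so the corresponding variables are independent.

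Apply (F1) to $\sum_{e\in\mathcal E_P}(\tilde A_e\tilde B_e-c_e)$ and to each color class. With probability at least $1-8\exp(-x_k)$,
$$
|\Phi_P(\tilde A,\tilde B)-\mathcal X_P|\le4\sqrt{2(r_1r_2nk+\mathcal X_P)x_k}+8x_k .
$$
By (7), the right side is at most $\mathcal X_P/4$ when $C_0$ is large. Now (6) gives (8). ∎

### A.2 Proof of Theorem 6

The first lemma bounds the correlation between an arbitrary function of one graph and the noise in the other.

**Lemma 11.** *Let $(A,B)$ follow any CorrER model, and let $A'$ keep each edge of $A$ independently with probability $\eta\in(0,1]$. Fix $P\in\Pi(n,k)$ and $0<x\le\mathcal X_P$. Let $z=(z_e)_{e\in\mathcal E_P}$ be a function of $A'$, and put $Z=\sum_{e\in\mathcal E_P}z_e\tilde B_e$. Each of the following holds with probability at least $1-3\exp(-x)$.*

*(a) $|Z|\le3\|z\|\sqrt{\mathcal X_P}$.*

*(b) If all $|z_e|\le2r_1$, then $|Z|\le12\eta\mathcal X_P+7x+\sqrt{8r_1r_2nkx}$.*

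*The same statements hold with the roles of the graphs exchanged.*

*Proof.* Let $m_e=\mathbb E[\tilde B_e\mid A']$. It depends only on $A'_e$ and lies in $[-1,1]$. We have $\mathbb E[m_eA'_e]=\operatorname{Cov}(A'_e,B_e)=\eta c_e$ and $\mathbb E[m_e(1-A'_e)]=-\eta c_e$. Since $m_e$ is constant on each of the events $\{A'_e=0\}$ and $\{A'_e=1\}$, it follows that $\mathbb E|m_e|=2\eta c_e$.

The sum $L=\sum_{e\in\mathcal E_P}|m_e|$ has independent terms in $[0,1]$, so $\mathbb E\exp(L)\le\exp(2\mathbb EL)$. Hence, with probability at least $1-\exp(-x)$,
$$
L\le4\eta\mathcal X_P+x. \tag{9}
$$

Given $A'$, the $z_e$ are fixed and the variables $\tilde B_e-m_e$ are independent and centered. Each ranges over an interval of length one and has conditional variance at most $\mathbb E[B_e\mid A']\le r_2+|m_e|$.

For (a), Cauchy–Schwarz gives $|\sum z_em_e|\le\|z\|\sqrt L\le\|z\|\sqrt{5\mathcal X_P}$ on the event (9). Hoeffding's inequality gives $|\sum z_e(\tilde B_e-m_e)|\le\|z\|\sqrt{x/2}$ with probability at least $1-2\exp(-x)$. Since $\sqrt5+\sqrt{1/2}<3$, (a) follows.

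For (b), we have $|\sum z_em_e|\le2L$. Applying (F1) conditionally, with probability at least $1-2\exp(-x)$,
$$
|Z|\le2L+\sqrt{8(r_1r_2nk+L)x}+2x\le3L+4x+\sqrt{8r_1r_2nkx}.
$$
Combining this with (9) proves (b). ∎

The second lemma bounds the USVT error. The Frobenius bound is essentially that of Xu [22], and we include its short proof in our notation.

**Lemma 12.** *Let $A$ have independent edges with probability matrix $Q\le r$, where $nr\ge\log n$. Let $\ell(u)$ be the leverage scores of $Q$, let $d=\sum_u\ell(u)$, and let $\Delta=\hat Q-\mathbb EA$. With probability at least $1-2n^{-3}$,*
$$
\|\Delta\|_F^2\le4a^2nrd
\qquad\text{and}\qquad
\|\Delta\mathbf 1_u\|^2\le C\big(nr\,\ell(u)+rd+\log n\big)\ \text{ for all }u .
$$

*Proof.* Put $t=a\sqrt{nr}$. Let $F$ project onto the eigenvectors of $A$ whose eigenvalues exceed $t$ in absolute value. Clipping and removing the diagonal can only reduce the entry-wise distance to $\mathbb EA$, so it is enough to bound the error of $FA$.

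Let $G$ be the event in (F3). On $G$ we have $\|A-Q\|\le K\sqrt{nr}+r\le t/4$. By Weyl's inequality, a matrix within $t/4$ of $Q$ has at most
$$
\#\{j:s_j(Q)>t/4\}\le\#\{j:s_j(Q)^2>nr\}\le2d \tag{10}
$$
singular values above $t/2$.

*Frobenius bound.* The two terms of $FA-Q=F(A-Q)-(I-F)Q$ are orthogonal. On $G$, the first has squared Frobenius norm at most $2d(t/4)^2$. The second has operator norm at most $5t/4$. Evaluating it on an eigenbasis of $Q$ gives
$$
\|(I-F)Q\|_F^2\le\sum_j\min\Big\{s_j^2,\frac{25t^2}{16}\Big\}\le\frac{25t^2}8\sum_j\frac{s_j^2}{s_j^2+nr}=\frac{25}8t^2d .
$$
The total is at most $4t^2d$.

*Row bound.* Fix $u$ and work on $G$. Let $x$ attain the minimum in (3), and put
$$
w=\tilde A\mathbf 1_u,\qquad z=(\mathbb EA)\mathbf 1_u-Ax,\qquad m=t\sqrt{\ell(u)}+1 .
$$
Then $\|w\|\le t/4$ and $t\|x\|\le m$. Since $z=Q(\mathbf 1_u-x)-Q(u,u)\mathbf 1_u-(A-Q)x$, we also have $\|z\|\le m$. The identity $A\mathbf 1_u=w+Ax+z$ gives
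$$
(FA-\mathbb EA)\mathbf 1_u=Fw-(I-F)(Ax+z),\qquad AF(\mathbf 1_u-x)=F(w+z).
$$
Now $\|(I-F)A\|\le t$, while $\|AFy\|\ge t\|Fy\|$ for every $y$. Therefore
$$
\|(FA-\mathbb EA)\mathbf 1_u\|\le\|Fw\|+2m,\qquad t\|F\mathbf 1_u\|\le\|Fw\|+2m. \tag{11}
$$

It remains to bound $\|Fw\|$. The matrix $A^{(u)}=A-\mathbf 1_uw^T-w\mathbf 1_u^T$ is independent of $w$. Let $F'$ project onto its eigenvectors whose eigenvalues exceed $t/2$ in absolute value. Using this lower threshold takes the place of an eigengap. The matrix $A^{(u)}-\mathbb EA$ is $\tilde A$ with one row and column set to zero. Thus $\|A^{(u)}-Q\|\le t/4$ on $G$, and (10) gives $\operatorname{rank}F'\le2d$ there.

As in the Davis–Kahan argument [9], the matrix $Y=(I-F')F$ satisfies
$$
YA-A^{(u)}Y=(I-F')(\mathbf 1_uw^T+w\mathbf 1_u^T)F .
$$
We have $\|YA\|\ge t\|Y\|$ and $\|A^{(u)}Y\|\le(t/2)\|Y\|$. Using (11),
$$
\tfrac t2\|Y\|\le\|Fw\|+\|w\|\,\|F\mathbf 1_u\|\le\tfrac54\|Fw\|+\tfrac12m .
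$$
Since $Fw=FF'w+Y^Tw$, it follows that
$$
\|Fw\|\le\|F'w\|+\tfrac t4\|Y\|\le\|F'w\|+\tfrac58\|Fw\|+\tfrac14m .
$$
Rearranging and using (11) again, we obtain $\|\Delta\mathbf 1_u\|\le3(\|F'w\|+m)$ on $G$.

Finally, condition on $A^{(u)}$ only, and not on $G$. The coordinates of $w$ are independent and centered with variances at most $r$, so $\mathbb E[\|F'w\|^2\mid A^{(u)}]\le r\operatorname{rank}F'$. By (F2),
$$
\|F'w\|\le\sqrt{r\operatorname{rank}F'}+\sqrt{8\log n}
$$
with probability at least $1-n^{-4}$. Intersecting these $n$ events with $G$ proves the lemma. ∎

*Proof of Theorem 6.* Let $\Delta_1=\hat Q_1-\mathbb EA$, $\Delta_2=\hat Q_2-\mathbb EB$ and $D_P=\|\Delta_1\|_P+\|\Delta_2\|_P$. Apply Lemma 11(a) with $\eta=1$, $x=x_k$ and $z_e=(\Delta_1)_e-(\Delta_1)_{\tau^{-1}e}$, noting that $\|z\|\le2\|\Delta_1\|_P$. Apply it again with the graphs exchanged and $z_e=(\Delta_2)_e-(\Delta_2)_{\tau e}$. By (5), (6) and (8), with probability at least $1-Cn^{-4}$,
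$$
\Phi_P(\hat A,\hat B)\ge\tfrac34\mathcal X_P-6D_P\sqrt{\mathcal X_P}-\tfrac12D_P^2\quad\text{for all }P\ne I .
$$
The right side is positive if $D_P\le\sqrt{\mathcal X_P}/10$. Hence a minimizer $P\in\Pi(n,k)$ with $k\ge2$ satisfies $\gamma nk\le100D_P^2$.

On the events of Lemma 12, inequality (2) then gives
$$
\gamma nk\le C\sum_{i=1}^2\sum_{u\in S_P}\big(nr_i\ell_i(u)+r_i\operatorname{tr}H_i\big)+Ck\log n ,
$$
where $C$ does not depend on $C_0$. For large $C_0$, condition (S) makes the last term at most $\gamma nk/2$. Both $\sum_{u\in S_P}\ell_i(u)$ and $(k/n)\operatorname{tr}H_i$ are at most $\min\{d_i,k\lambda_i\}$. Therefore
$$
\gamma k\le C\sum_{i=1}^2r_i\min\{d_i,k\lambda_i\}.
$$
Bounding each minimum by $d_i$ proves part 1. Bounding it by $k\lambda_i$ proves part 2. ∎

### A.3 Proof of Theorem 7

Put $\eta=1/100$. First consider any estimates of $\mathbb EA$ and $\mathbb EB$ that are functions of the respective thinned graphs and have entries in $[0,r_1]$ and $[0,r_2]$. Their errors $\Delta_i$ have entries bounded by $r_i$ in absolute value.

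By Lemma 11(b), (6) and (7), with probability at least $1-Cn^{-4}$, both $|\Phi_P(\Delta_1,\tilde B)|$ and $|\Phi_P(\tilde A,\Delta_2)|$ are at most
$$
(0.12+C/C_0)\,\mathcal X_P\le\mathcal X_P/8
$$
for all $P$. Together with (5) and (8), this shows that every minimizer $P\in\Pi(n,k)$ satisfies
$$
\gamma nk\le\mathcal X_P\le4\|\Delta_1\|_P\|\Delta_2\|_P. \tag{12}
$$
We always have $\|\Delta_i\|_P\le r_i\sqrt{nk}$. So if $\gamma>4r_1r_2$, then (12) forces $k=0$. This applies to $Q_i^\circ$, and also to the zero estimates, which give uncentered matching.

Now take the estimates $Q_i^\circ$. The $i$-th thinned graph has probability matrix $\eta Q_i\le\eta r_i$, and $n\eta r_i\ge\log n$ by (S). Its leverage scores sum to
$$
\sum_j\frac{s_j(Q_i)^2}{s_j(Q_i)^2+nr_i/\eta}\le d_i .
$$
By Lemma 12, $\|\Delta_i\|_F\le20a\sqrt{nr_id_i}$ with probability at least $1-2n^{-3}$. For $k\ge2$, (12) becomes
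$$
\gamma\le C\min\{r_1,\sqrt{r_1d_1/k}\}\,\min\{r_2,\sqrt{r_2d_2/k}\}.
$$
The three products that involve $k$ give, respectively,
$$
k\le C\sqrt{d_1d_2}/\varrho,\qquad k\le Cr_2d_1/\varrho^2,\qquad k\le Cr_1d_2/\varrho^2 .
$$
As $k\le n$, we conclude that $k\le Ck_*$. ∎

### A.4 Proofs of Theorem 8 and Corollary 9

*Construction.* Since $3\gamma\le h_1h_2/16$, we can choose $b_i\in(0,h_i/4]$ with $b_1b_2=3\gamma$. Let $\Xi$ be a symmetric matrix with independent uniform signs on the pairs meeting $\{1,\dots,k\}$, and zeros elsewhere. Given $\Xi$, define
$$
Q_1=\tfrac{r_1}2\mathbf 1\mathbf 1^T+b_1\Xi,\qquad Q_2=\tfrac{r_2}2\mathbf 1\mathbf 1^T-b_2\Xi,\qquad c_e=3\gamma\ \text{ for all }e .
$$
The entries of $Q_i$ lie in $[r_i/4,3r_i/4]$. Bernoulli variables with means $p,q$ can have covariance $3\gamma$ provided that $3\gamma\le\min\{p(1-q),q(1-p)\}$. This holds here because $3\gamma\le r_1r_2/16$.

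*Every realization belongs to $\mathcal M$.* Condition 3 follows from (1). Comparing $Q_i$ with its rank one part gives $\sum_{j\ge2}s_j(Q_i)^2\le b_i^2\|\Xi\|_F^2\le2nkb_i^2$. Hence
$$
\operatorname{tr}H_i\le1+2kb_i^2/r_i\le1+d_i/8\le d_i .
$$
The matrix $\Xi$ is supported on $k$ rows and $k$ columns, so $\operatorname{rank}Q_i\le2k+1$. For the leverage, take $x=\mathbf 1/n$ in (3). Then $Q_i(\mathbf 1_u-x)=\pm b_i\Xi(\mathbf 1_u-x)$ has entries bounded by $2b_i$. Thus $\ell_i(u)\le4b_i^2/r_i+1/n\le d_i/k$.

*The mixture hides $k$ labels.* After averaging over $\Xi$, the vectors $(A_e,B_e)$ are still independent over $e$, with means $r_1/2$ and $r_2/2$. If $e$ meets $\{1,\dots,k\}$, the law of total covariance gives
$$
\operatorname{Cov}(A_e,B_e)=3\gamma-b_1b_2=0 .
$$
Uncorrelated Bernoulli variables are independent. The entries $B_e$ on these pairs are therefore i.i.d. and independent of all other entries of $A$ and $B$.

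Now draw $\sigma$ uniformly from the permutations that fix every $u>k$. The law of $(A,B^\sigma)$ does not depend on $\sigma$, so $\hat\sigma$ is independent of $\sigma$. For each $u\le k$ we get $\mathbb P(\hat\sigma(u)=\sigma(u))\le1/k$. The expected number of correct labels among the first $k$ is thus at most one on average over $(\Xi,\sigma)$, and hence for some fixed $(\Xi,\sigma)$. This proves Theorem 8. ∎

*Proof of Corollary 9.* Suppose that $\gamma\le r_1r_2/48$. Then $\varrho\le\sqrt{r_1r_2}$, so $k_*\ge1$, and Theorem 7 gives $\mathfrak R\le Ck_*+Cn^{-2}\le Ck_*$.

The hypothesis $48\gamma\le h_1h_2$ holds for $k=2$, where $h_i=r_i$. Checking the four products in $h_1h_2$ shows that it also holds for every $k\le k_*/48^2$. Theorem 8 then gives
$$
\mathfrak R\ge\max\{1,\lfloor k_*/48^2\rfloor-1\}\ge ck_* .
$$
The case $\gamma>4r_1r_2$ follows directly from Theorem 7. ∎

### A.5 Proof of Theorem 10

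In this section $n$ is large, and constants may depend on $\kappa$ and $\varepsilon$. Let $\alpha_e$ and $\beta_e$ be $\tilde A_e$ and $\tilde B_e$ divided by their standard deviations. They are bounded by a constant. Put
$$
\varrho_0=\sqrt{(4+\varepsilon)\log n/n}\le\varrho,\qquad \mathcal R_P=\sum_{e\in\mathcal E_P}R_e\ge\varrho|\mathcal E_P| .
$$
Note that $\kappa(1-\kappa)\mathcal R_P\le\mathcal X_P\le\mathcal R_P$.

We first analyze $\Phi_P(\alpha,\beta)$. The decomposition into cycles, and the separate treatment of small and large $k$, follow [21]. The next lemma allows the distribution to change along a cycle.

**Lemma 13.** *For $0\le s,\theta\le\varrho_0$,*
$$
\log\mathbb E\exp\Big(\sum_{e\in\mathcal E_P}(\theta\alpha_e\beta_{\tau e}-s\alpha_e\beta_e)\Big)\le-s\mathcal R_P+\frac{s^2+\theta^2}2|\mathcal E_P|+C\varrho_0^2\mathcal R_P .
$$

*Proof.* Define $2\times2$ matrices, indexed by $\{0,1\}$, by
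$$
M^e(j,i)=\mathbb E\big[\beta_e^j\alpha_e^i\exp(-s\alpha_e\beta_e)\big],\qquad 
N^e(i,j)=\mathbb E\big[\alpha_e^i\beta_{\tau e}^j\exp(\theta\alpha_e\beta_{\tau e})\big].
$$
The variables $\alpha_e$ and $\beta_{\tau e}$ are independent, standardized and two-valued. The four monomials $\alpha_e^i\beta_{\tau e}^j$ are therefore an orthonormal basis for the functions of this pair, and
$$
\exp(\theta\alpha_e\beta_{\tau e})=\sum_{i,j}N^e(i,j)\,\alpha_e^i\beta_{\tau e}^j .
$$
Distinct cycles of $\tau$ on $\mathcal E_P$ are independent. Substituting this expansion shows that a cycle $e_1,\dots,e_m$ contributes the factor $\operatorname{tr}(T^{e_1}\cdots T^{e_m})$, where $T^e=M^eN^e$. Since $m\ge2$, this factor is at most $\prod_l\|T^{e_l}\|_F$.

We have $\alpha_e^2=1+\mu\alpha_e$ and $\beta_e^2=1+\nu\beta_e$ with $\mu,\nu=O(1)$. Hence $\mathbb E\alpha_e^2\beta_e$, $\mathbb E\alpha_e\beta_e^2$ and $\mathbb E\alpha_e^2\beta_e^2-1$ are all $O(R_e)$. Taylor expansion, with $\varrho_0\le R_e\le1$, gives
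$$
M^e=\begin{pmatrix}1-sR_e+\frac{s^2}2+O(\varrho_0^2R_e)&O(\varrho_0R_e)\\ O(\varrho_0R_e)&O(R_e)\end{pmatrix},\qquad
N^e=\begin{pmatrix}1+\frac{\theta^2}2+O(\varrho_0^3)&O(\varrho_0^2)\\ O(\varrho_0^2)&O(\varrho_0)\end{pmatrix}.
$$
Thus $T^e(0,0)=1-sR_e+(s^2+\theta^2)/2+O(\varrho_0^2R_e)$, which is at least $1/2$. The other entries of $T^e$ are $O(\varrho_0R_e)$. It follows that
$$
\log\|T^e\|_F\le-sR_e+(s^2+\theta^2)/2+C\varrho_0^2R_e .
$$
Summing over $e$ proves the lemma. ∎

Choose $\delta\in(0,1/6)$ such that $1+\varepsilon':=(1+\varepsilon/4)(1-\delta)(1-6\delta)>1$. We claim that, with probability $1-o(1)$,
$$
\Phi_P(\alpha,\beta)\ge\delta\mathcal R_P\quad\text{for all }P. \tag{13}
$$

*Permutations with $2\le k\le\delta n$.* By (1), $|\mathcal E_P|\ge(1-\delta)kn$. Apply Markov's inequality and Lemma 13 with $s=\theta=\varrho_0/2$. Since $\varrho_0\to0$,
$$
\begin{aligned}
\mathbb P\big(\Phi_P(\alpha,\beta)\le\delta\mathcal R_P\big)
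&\le\exp\Big(-\frac{\varrho_0}2(1-2\delta)\mathcal R_P+\frac{\varrho_0^2}4|\mathcal E_P|\Big)\\
&\le\exp\Big(-\frac{1-4\delta}4\varrho_0^2|\mathcal E_P|\Big)\le n^{-(1+\varepsilon')k}.
\end{aligned}
$$

*Permutations with $k>\delta n$.* By (1), $|\mathcal E_P|\ge(1-\delta)kn/2$. Lemma 13 with $s=0$ and $\theta=\varrho_0$ gives
$$
\begin{aligned}
\mathbb P\Big(\sum_{e\in\mathcal E_P}\alpha_e\beta_{\tau e}\ge(1-2\delta)\mathcal R_P\Big)
&\le\exp\Big(-\varrho_0(1-3\delta)\mathcal R_P+\frac{\varrho_0^2}2|\mathcal E_P|\Big)\\
&\le\exp\Big(-\frac{1-6\delta}2\varrho_0^2|\mathcal E_P|\Big)\le n^{-(1+\varepsilon')k}.
\end{aligned}
$$
Next, Hoeffding's inequality and a union bound over the $2^n$ vertex sets $S$ show that, with probability $1-o(1)$,
$$
\Big|\sum_{e:\,e\cap S\ne\emptyset}(\alpha_e\beta_e-R_e)\Big|\le Cn^{3/2}\quad\text{for all }S .
$$
The set $\mathcal E_P$ differs from $\{e:e\cap S_P\ne\emptyset\}$ in at most $n/2$ pairs, and $\mathcal R_P\ge\delta\varrho_0n^2/3=\omega(n^{3/2})$. On this event, therefore, $\sum_{e\in\mathcal E_P}\alpha_e\beta_e\ge(1-\delta)\mathcal R_P$ for all $P$ with $k>\delta n$.

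Since $\sum_{k\ge2}n^kn^{-(1+\varepsilon')k}=o(1)$, the two cases prove (13).

*Estimated means and variances.* Let $\Gamma_1=\alpha-\check A$, $\Gamma_2=\beta-\check B$ and $D_P=\|\Gamma_1\|_P+\|\Gamma_2\|_P$. For $y\in\{0,1\}$, the map $q\mapsto(y-q)/\sqrt{q(1-q)}$ is Lipschitz on $[\kappa,1-\kappa]$. Hence $|(\Gamma_i)_e|\le C|(\hat Q_i-Q_i)_e|$. By Lemma 12, (1) and (2), with probability $1-o(1)$ every $P\in\Pi(n,k)$ satisfies
$$
D_P^2\le Ck\big(n\max_i\lambda_i+\log n\big)\le(Cc+o(1))\,\mathcal R_P, \tag{14}
$$
where $c$ is the constant in the statement of the theorem and $C$ does not depend on it.

The matrix $\Gamma_1$ is a function of $A$, and $\Gamma_2$ is a function of $B$. Also $x_k\le\mathcal X_P$ for large $n$. Apply Lemma 11(a) with $\eta=1$, $x=x_k$ and
$$
z_e=\frac{(\Gamma_1)_e-(\Gamma_1)_{\tau^{-1}e}}{\sqrt{\operatorname{Var}B_e}},
$$
and likewise with the graphs exchanged. By (5), (6) and (13), with probability $1-o(1)$,
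$$
\Phi_P(\check A,\check B)\ge\delta\mathcal R_P-CD_P\sqrt{\mathcal R_P}-\tfrac12D_P^2\quad\text{for all }P\ne I .
$$
By (14), the right side is positive when $c$ is small enough and $n$ is large. The identity is then the unique minimizer. ∎
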